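# Sharp Lag Bounds for Sign-Error Adaptive Filters with Markovian Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the parameter of a linear regression follows a random walk with mean square increment $D$, the sign-error algorithm with stepsize $\mu$ has a lag error of at most $D/(2\mu)$. This work asks how much larger the lag can be when the parameter is a Markov chain with the same mean square increment. For reversible chains the answer is a factor of $2$, regardless of the number of states, the mixing time, the dimension, and the regressors. For arbitrary chains with $m$ states, and signals that may depend on the current regime, the answer is $2/\sin^2(\pi/m)$. Both constants are best possible. The factor remains of order $m^2$ for signals independent of the chain, but is of order exactly $m$ for i.i.d. signals. The bounds hold for all stepsizes, transition rates, and horizons, under symmetric white noise and with no excitation condition.

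**Key Words.** Sign-error algorithms, regime-switching models, lag error, reversible Markov chains, perturbed Liapunov functions, sharp constants.

## 1. Introduction

The error of an adaptive filter with constant stepsize $\mu$ has two parts. One comes from the fluctuation of the updates and grows with $\mu$. The other, the lag, comes from the motion of the parameter and grows with $1/\mu$. For the sign-error algorithm and a random-walk parameter, the long-run excess mean absolute error is at most

$$\frac{\mu\Phi}{2}+\frac{D}{2\mu},\tag{1}$$

where $\Phi$ is the power of the regressors and $D$ is the mean square increment of the parameter. Bounds of this type go back to Gersho [6] and Eweda [5]; see also [13]. They allow the stepsize to be chosen from two numbers.

Many systems switch among finitely many regimes instead. Markovian parameters were studied for LMS algorithms by Yin and Krishnamurthy [12], and for sign-error algorithms by Hashemi, Yin, and Wang [7]. These works fix a generator $Q$, take the transition matrix $I+\varepsilon Q$, and let $\mu$ and $\varepsilon$ tend to zero. The difficulty is that the next increment of a Markov chain is correlated with the present estimation error. In [7] this correlation is treated by summing over the future of the chain, which makes the constants depend on the particular chain.

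We ask whether such dependence is necessary. *How much worse than a random walk can a Markovian parameter with the same $D$ be?*

General tracking results do not answer this question. Bounds for online gradient descent [14] involve the diameter of the parameter set times the mean absolute increment, which can be arbitrarily larger than $D$. Under strong convexity, Cutler, Drusvyatskiy, and Harchaoui [4] obtain a mean square error of order $\mu+D/\mu^2$, which loses a factor $1/\mu$ in the lag. For linear losses and arbitrary comparator sequences, Jacobsen and Orabona [8] prove that no algorithm has the regret that an optimized bound of the form (1) would give.

We show that the lag term in (1) remains valid up to the following factors.

| Signals | Reversible chains | All chains with $m\ge3$ states |
|---|---|---|
| May depend on the regime | exactly $2$ | exactly $2/\sin^2(\pi/m)$ |
| Independent of the chain | exactly $2$ | of order $m^2$ |
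| I.i.d. and independent of the chain | at most $2$ | of order $m$ |

The precise meaning of "factor" is given in (7). We do not determine the exact values of the three entries not marked "exactly."

The main proof adds to the usual Liapunov function the squared conditional mean of the error given the current regime. The sign update can increase this second term, but only by as much as it decreases the first, up to terms of order $\mu^2$. This rests on the sign being odd and monotone, a combination used in the theory of contraction semigroups by Bruck [3] and Baillon [1].

The paper proceeds as follows. Section 2 sets up the problem, and Section 3 proves the error bounds. Section 4 establishes their optimality. Section 5 treats i.i.d. signals, and Section 6 evaluates the bounds in two examples.

## 2. Problem Formulation

Consider the observations and the algorithm

$$y_n=\varphi_n'\alpha_n+e_n,\qquad \theta_{n+1}=\theta_n+\mu g_n,\qquad g_n=\varphi_n\operatorname{sgn}(y_n-\varphi_n'\theta_n),\tag{2}$$

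where $\varphi_n,\alpha_n,\theta_n\in\mathbb R^r$, $\mu>0$, and $\operatorname{sgn}0=0$. Write $\tilde\theta_n=\alpha_n-\theta_n$ and $\Phi_n=E|\varphi_n|^2$. We use the following conditions.

**(A1)** $\alpha_n$ is a stationary irreducible Markov chain on $\{a_1,\dots,a_m\}\subset\mathbb R^r$, $m\ge2$, with transition matrix $P=(p_{ij})=I+\varepsilon Q$ and stationary distribution $\nu$. The number $\varepsilon$ need not be small.

**(A2)** $E|\theta_0|^2$ and all $\Phi_n$ are finite. There is a $\sigma$-algebra $\mathcal G$, independent of the chain, such that the following hold conditionally on $\mathcal G$ and the whole chain:

- $\theta_0,(\varphi_0,e_0),(\varphi_1,e_1),\dots$ are independent;
- the law of $\theta_0$ depends on the chain only through $\alpha_0$, and that of $(\varphi_n,e_n)$ only through $\alpha_n$;
- $(\varphi_n,e_n)$ and $(\varphi_n,-e_n)$ have the same law.

**Remark 2.1.** By taking $\mathcal G$ to be generated by the regressors, one may use any square integrable regressor process independent of the chain. This includes tapped delay lines, sinusoids, and sequences that are neither stationary nor exciting. Condition (A2) also allows the law of the signals to change with the regime. The noise may be zero, discrete, or without moments. Its conditional independence and symmetry are restrictions that are not imposed in [7].

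Performance is measured by the cumulative excess absolute error

$$R_N=\sum_{n=0}^{N-1}E\big(|y_n-\varphi_n'\theta_n|-|e_n|\big).$$

Put $d_n=E\tilde\theta_n'g_n$. Since $|x+e|-|e|\le x\operatorname{sgn}(x+e)$,

$$R_N\le\sum_{n<N}d_n.\tag{3}$$

Let $D=E|\alpha_1-\alpha_0|^2$. If $\alpha_n$ were a centered random walk independent of the signals, expanding the square would give

$$E|\tilde\theta_{n+1}|^2\le E|\tilde\theta_n|^2-2\mu d_n+\mu^2\Phi_n+D,\tag{4}$$

and summing (4) would give (1).

For $\mathbb R^r$-valued functions on the state space, set $\langle f,g\rangle=\sum_i\nu_if(a_i)'g(a_i)$, with norm $\|\cdot\|$. A star denotes the adjoint, so $P^*$ is the transition matrix of the reversed chain. Let $a$ be the identity function, and let $h$ solve

$$(Q+Q^*)h=2Qa.\tag{5}$$

The solution exists and is unique up to a constant, because $Q+Q^*$ is an irreducible generator and $Qa$ has $\nu$-mean zero. Define

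$$\Gamma=E|h(\alpha_1)-h(\alpha_0)|^2=2\langle h,(I-P)h\rangle.\tag{6}$$

For a reversible chain, $h=a$ and $\Gamma=D$.

Finally, the **lag factor** of a class of systems satisfying (A1)–(A2) is the infimum of the numbers $C$ for which there is a $K<\infty$ such that

$$R_N\le C\,\frac{ND}{2\mu}+K\Big(\mu\sum_{n<N}\Phi_n+\frac{E|\tilde\theta_0|^2+D}{\mu}\Big)\tag{7}$$

for every system in the class, every $\mu>0$, and every $N$. Since $K$ is free, a lower bound on the lag factor cannot be caused by the fluctuation term or by the initial transient.

## 3. Tracking Error Bounds

The flow $(\nu_ip_{ij})_{i\ne j}$ is balanced at every state. It is therefore a nonnegative combination of unit flows around simple directed cycles. Let $\ell$ be the least integer such that cycles of length at most $\ell$ suffice. Then $2\le\ell\le m$, and $\ell=2$ precisely when the chain is reversible.

**Theorem 3.1.** *Assume* (A1)–(A2). *For all $\mu>0$ and $N\ge1$,*

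$$R_N\le\sum_{n<N}d_n\le\frac{(N+2)\Gamma}{\mu}+\frac54\Big(\mu\sum_{n<N}\Phi_n+\frac{E|\tilde\theta_0|^2}{\mu}\Big),\qquad \Gamma\le\frac{D}{\sin^2(\pi/\ell)}.\tag{8}$$

*If $\Phi_n\le\Phi$ for all $n$, then, with $A=\mu\Phi/2$ and $B=\Gamma/(2\mu)$,*

$$\limsup_{N\to\infty}\frac{R_N}{N}\le A+B+\sqrt{B^2+3AB}.\tag{9}$$

The proof uses two lemmas. The first is a sector inequality. Deriving such inequalities from cycle decompositions is standard [9], and the related constant $\cot(\pi/\ell)$ appears in [11]. We include the short argument.

**Lemma 3.2.** $\Gamma\le D/\sin^2(\pi/\ell)$.

**Proof.** The form $\langle f,(I-P)g\rangle$ is a nonnegative combination of forms

$$\mathcal B(f,g)=\sum_{j\in\mathbb Z/k\mathbb Z}f_j'(g_j-g_{j+1}),\qquad 2\le k\le\ell,$$

where $f_j$ and $g_j$ are the values along a cycle. The discrete Fourier transform diagonalizes $\mathcal B$, with multipliers $1-e^{2\pi\mathrm is/k}$. These have modulus $2\sin(\pi s/k)$ and real part $2\sin^2(\pi s/k)$. For $1\le s<k$ we have $\sin(\pi s/k)\ge\sin(\pi/\ell)$. Hence

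$$\mathcal B(f,g)\le\frac{\sqrt{\mathcal B(f,f)\,\mathcal B(g,g)}}{\sin(\pi/\ell)}.$$

By the Cauchy–Schwarz inequality, the same bound holds for $\langle f,(I-P)g\rangle$. By (5) and (6),

$$\Gamma=2\langle h,(I-P)a\rangle\le\frac{\sqrt{\Gamma D}}{\sin(\pi/\ell)}.\qquad\square$$

**Lemma 3.3.** *Let $X$ and $\varphi$ be square integrable, with $X$ independent of $(\varphi,e)$. Suppose that $(\varphi,e)$ and $(\varphi,-e)$ have the same law. Then $g=\varphi\operatorname{sgn}(\varphi'X+e)$ satisfies*

$$-(EX)'Eg\le E(X'g).$$

**Proof.** Let $v(x)=E\varphi\operatorname{sgn}(\varphi'x+e)$. For fixed $x$ and $z$, put $S=\varphi'x+e$ and $T=\varphi'z-e$. By symmetry,

$$(x+z)'\big(v(x)+v(z)\big)=E(S+T)(\operatorname{sgn}S+\operatorname{sgn}T)\ge0.$$

Substitute two independent copies of $X$ for $x$ and $z$, and take expectations. $\square$

**Completion of the Proof of Theorem 3.1.** We condition on $\mathcal G$ without changing notation. The resulting inequality (14) can then be integrated over $\mathcal G$.

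By (A2) and the Markov property, $\theta_n$, $(\varphi_n,e_n)$, and $\alpha_{n+1}$ are independent given $\alpha_n$. Define functions on the state space by

$$u_n(a_i)=E[\tilde\theta_n\mid\alpha_n=a_i],\quad \gamma_n(a_i)=E[g_n\mid\alpha_n=a_i],\quad t_n(a_i)=E[\theta_{n+1}\mid\alpha_n=a_i].$$

Then

$$a-t_n=u_n-\mu\gamma_n,\qquad u_{n+1}=a-P^*t_n,\qquad\|\gamma_n\|^2\le\Phi_n.$$

Lemma 3.3, applied given $\alpha_n$, yields $-\langle u_n,\gamma_n\rangle\le d_n$.

Fix $s>0$ and put

$$f=(1+s)h,\qquad k=(I-P^*)f,\qquad G=I-PP^*.$$

The operator $G$ is nonnegative definite, and $G+(I-P)(I-P^*)=2I-P-P^*$. Together with (5) and (6), this gives

$$Gf=(I-P)\big(2(1+s)a-k\big),\qquad\langle f,Gf\rangle+\|k\|^2=(1+s)^2\Gamma.\tag{10}$$

Define the perturbed Liapunov function

$$W_n=(1+2s)E|\tilde\theta_n|^2+\|u_n-k\|^2.$$

Consider its first term. Stationarity gives

$$E|\alpha_{n+1}-\theta_{n+1}|^2-E|\alpha_n-\theta_{n+1}|^2=2\langle(I-P)a,t_n\rangle.$$

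Since $\alpha_n-\theta_{n+1}=\tilde\theta_n-\mu g_n$,

$$E|\tilde\theta_{n+1}|^2-E|\tilde\theta_n|^2\le-2\mu d_n+\mu^2\Phi_n+2\langle(I-P)a,t_n\rangle.\tag{11}$$

For the second term, the update of the estimate contributes

$$\begin{aligned}\|a-t_n-k\|^2-\|u_n-k\|^2&=-2\mu\langle u_n,\gamma_n\rangle+2\mu\langle k,\gamma_n\rangle+\mu^2\|\gamma_n\|^2\\&\le2\mu d_n+\|k\|^2+2\mu^2\Phi_n.\end{aligned}\tag{12}$$

The transition of the chain contributes

$$\|a-P^*t_n-k\|^2-\|a-t_n-k\|^2=2\langle(I-P)(a-k),t_n\rangle-\langle t_n,Gt_n\rangle.\tag{13}$$

Multiply (11) by $1+2s$ and add (12) and (13). By the first identity in (10), the terms containing $t_n$ sum to

$$2\langle Gf,t_n\rangle-\langle t_n,Gt_n\rangle\le\langle f,Gf\rangle.$$

The second identity in (10) now gives

$$4s\mu\,d_n\le W_n-W_{n+1}+(3+2s)\mu^2\Phi_n+(1+s)^2\Gamma.\tag{14}$$

For $s=1$ we have $\|k\|^2\le4\Gamma$, so $W_0\le5E|\tilde\theta_0|^2+8\Gamma$. Summing (14), and using (3) and Lemma 3.2, proves (8). For general $s$, summing (14) gives

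$$\limsup_{N\to\infty}\frac{R_N}N\le A+B+\frac{3A+B}{2s}+\frac{sB}2.$$

Minimizing over $s$ proves (9). $\square$

**Remark 3.4.** (i) For a reversible chain, the stepsize $\mu=\sqrt{4D/(5\Phi)}$ gives a long-run excess error of at most $\sqrt{5\Phi D}$. No algorithm can guarantee less than $\sqrt{\Phi D/2}$ on this class. To see this, take $\varphi_n=1$, $e_n=0$, and independent fair values $\alpha_n=\pm\sqrt{D/2}$.

(ii) The proof applies to any odd nondecreasing error nonlinearity, with $\Phi_n$ replaced by $E|g_n|^2$, provided this is finite. For LMS, $\gamma_n(a_i)$ is a nonnegative definite matrix times $u_n(a_i)$. The term $2\mu d_n$ in (12) can then be dropped, and $s=0$ gives

$$2\mu d_n\le W_n-W_{n+1}+3\mu^2E|g_n|^2+\Gamma.$$

Thus LMS retains the random-walk lag $D/(2\mu)$ on reversible chains. The factor $2$ is due to the nonlinearity.

Under an excitation condition, Theorem 3.1 also controls the mean square parameter error. Let

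$$v_n(x,i)=E[\varphi_n\operatorname{sgn}(\varphi_n'x+e_n)\mid\mathcal G,\ \alpha_n=a_i].$$

**Theorem 3.5.** *Assume* (A1)–(A2). *Suppose that $\theta_0$ is bounded, that $|\varphi_n|\le M$ and $|a_i|\le M$, and that for some $c>0$, almost surely,*

$$x'v_n(x,i)\ge c\min(|x|^2,|x|)\quad\text{for all }n,\ i,\ x.\tag{15}$$

*Then there is a $K$, depending only on $M$ and $c$, such that for $0<\mu\le1$,*

$$\limsup_{N\to\infty}\frac1N\sum_{n<N}E|\tilde\theta_n|^2\le K\Big(\mu+\frac\Gamma\mu\Big).$$

**Proof.** Below, $K$ denotes constants depending only on $M$ and $c$. Let $b=1+2M+2M^2/c$. For $|\theta|\ge b$, (15) gives

$$\theta'v_n(a_i-\theta,i)\le M^2-c(|\theta|-M)\le-c|\theta|/2.$$

The function $(|\theta|-b)_+^3$ is $C^2$, and its Hessian has norm at most $6(|\theta|-b)_+$. With $s_n=(|\theta_n|-b)_+$, Taylor's formula yields

$$Es_{n+1}^3-Es_n^3\le-\tfrac32c\mu Es_n^2+3\mu^2M^2(Es_n+\mu M)\le-c\mu Es_n^2+K\mu^3.$$

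The long-run average of $Es_n^2$ is therefore at most $K\mu^2$.

If $|\tilde\theta_n|>2(M+b)$, then $s_n\ge|\tilde\theta_n|/2$. Consequently,

$$E|\tilde\theta_n|^2\le KE\min(|\tilde\theta_n|^2,|\tilde\theta_n|)+4Es_n^2\le Kd_n+4Es_n^2.$$

Averaging and applying (8) finishes the proof. $\square$

Condition (15) holds for i.i.d. signals if the regressors are bounded, $E\varphi_0\varphi_0'$ is nonsingular, and the noise is independent of the regressors with a symmetric density bounded below near zero. Indeed, in that case $z\,E\operatorname{sgn}(z+e_0)=|z|P(|e_0|\le|z|)$ is at least a constant times $\min(z^2,|z|)$.

## 4. Optimality of the Bounds

Identify $\mathbb R^2$ with $\mathbb C$, so that $z'w=\operatorname{Re}(\bar zw)$, and put $\zeta=e^{2\pi\mathrm i/m}$. The **cyclic chain** $\xi_n$ is the stationary chain on the $m$th roots of unity that moves from $z$ to $\zeta z$ with probability $\varepsilon$ and otherwise stays at $z$. For $\alpha_n=\xi_n$,

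$$D=4\varepsilon\sin^2(\pi/m).$$

### 4.1. Exact Lag Factors

**Theorem 4.1.** *Let $r\ge2$.*

(a) *For each $m\ge2$, the lag factor of all systems with $m$ states is $2/\sin^2(\pi/m)$.*

(b) *The lag factor of all systems with a reversible chain is $2$. It remains $2$ for symmetric two-state chains with nonrandom regressors and no noise.*

The upper bounds follow from Theorem 3.1. Its proof suggests that in the worst case the estimate should rest at $2h(\alpha_n)$. We construct regressors that return it there after each jump.

It suffices to take $r=2$. Let $\alpha_n=\xi_n$, $e_n=0$, and $\varphi_n=\alpha_n\psi_n$, where the $\psi_n\in\mathbb C$ are nonrandom. Take $\mu=1$; any other stepsize is obtained by rescaling the regressors.

Set $x_n=\tilde\theta_n/\alpha_n$. The prediction error is then $\psi_n'x_n$. At a step without a jump,

$$x_{n+1}=x_n-\psi_n\operatorname{sgn}(\psi_n'x_n).\tag{16}$$

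At a step with a jump and $\psi_n=0$,

$$x_{n+1}=1-\zeta^{-1}(1-x_n).\tag{17}$$

With $\kappa=\cot(\pi/m)$, define

$$p=-1+2\mathrm i\kappa,\qquad c=1+2\mathrm i\kappa,\qquad q=2c-p=3+2\mathrm i\kappa.$$

Since $1-p=-2\mathrm ie^{\mathrm i\pi/m}/\sin(\pi/m)$, the map (17) sends $p$ to $q$.

The points $p$ and $c$ have the same modulus $\rho$. Join them by the arc of the circle $|z|=\rho$ in the closed upper half-plane. Let $z_0=p,z_1,\dots,z_J=c$ be equally spaced on this arc. A **sweep** is the following sequence of $2J$ values of $\psi_n$:

$$z_0-z_1,\ \dots,\ z_{J-1}-z_J,\ \ z_J-z_{J-1},\ \dots,\ z_1-z_0.$$

**Lemma 4.2.** *Under* (16), *a sweep sends both $p$ and $q$ to $p$. Starting from $q$, the absolute prediction errors during the sweep sum to at least $4$.*

**Proof.** For distinct $z$ and $w$ on the circle, $(z-w)'z=|z-w|^2/2>0$. Thus the value $\psi_n=z-w$ sends $z$ to $w$. Starting from $p$, the sequence $x_n$ therefore visits $z_0,\dots,z_J$ and retraces these points to $p$.

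The arc subtends an angle of at most $\pi$, so $c'z_j$ increases with $j$. Hence

$$(z_{j+1}-z_j)'(2c-z_j)=2c'(z_{j+1}-z_j)+\tfrac12|z_{j+1}-z_j|^2>0.\tag{18}$$

It follows that the value $\psi_n=z_j-z_{j+1}$ sends $2c-z_j$ to $2c-z_{j+1}$, with absolute prediction error (18).

Starting from $q=2c-z_0$, the sequence thus reaches $2c-z_J=c$ after $J$ steps, and then returns to $p$ as before. Summing (18) over $j$ gives at least $2c'(c-p)=4$. $\square$

**Completion of the Proof of Theorem 4.1.** Take $\theta_0=0$ and $\psi_0=1-p$. Then $x_0=1$ and $\psi_0'x_0=2$, so $x_1=p$ unless the chain jumps. After this first step, repeat the following $J$ times: a pause of $J^2$ steps with $\psi_n=0$, and then one sweep. The horizon is $N=1+J^3+2J^2$.

Fix $t>0$ and put $\varepsilon=t/N$. The number $L$ of jumps is binomial, with $EL=t$ and $EL^2\le t+t^2$.

Let $\Omega_J$ be the event that all jumps occur during pauses, with at most one in each pause. Then

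$$P(\Omega_J^c)\le\varepsilon(1+2J^2)+J(J^2\varepsilon)^2\to0\quad\text{as }J\to\infty.$$

On $\Omega_J$, Lemma 4.2 shows by induction that every pause begins at $p$ and that every jump costs at least $4$. Therefore

$$\liminf_{J\to\infty}R_N\ge\lim_{J\to\infty}4E(L\,I_{\Omega_J})=4t.$$

On the other hand, $ND/2=2t\sin^2(\pi/m)$. Each of the $2J^2$ sweep steps has $|\psi_n|\le\pi\rho/J$, so

$$\sum_{n<N}\Phi_n+E|\tilde\theta_0|^2+D\le|1-p|^2+2\pi^2\rho^2+5=:K_m.$$

Thus (7) implies $4t\le2Ct\sin^2(\pi/m)+KK_m$. Letting $t\to\infty$ proves (a).

For $m=2$ the chain is symmetric and $\varphi_n=\pm\psi_n$. In the absence of noise, changing the sign of a regressor affects neither the estimates nor the absolute errors. We may therefore use the nonrandom regressors $\varphi_n=\psi_n$. This proves (b). $\square$

### 4.2. Signals Independent of the Chain

For $m\ge3$, the regressors above depend on the regime. The order $m^2$ does not require this.

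**Theorem 4.3.** *Let $r\ge2$ and $m\ge3$. For systems with $m$ states and signals independent of the chain, the lag factor lies between $1/(16\sin^2(\pi/m))$ and $2/\sin^2(\pi/m)$.*

**Proof.** Only the lower bound remains to be shown. Let $0<\varepsilon\le1/2$, and write

$$\lambda=1-\varepsilon(1-\zeta)=|\lambda|e^{\mathrm i\omega}.$$

Then $0<|\lambda|<1$, and the conditional mean of $\xi_{n+1}$ given the past is $\lambda\xi_n$.

Take $\alpha_n=\xi_n$, $\varphi_n=e^{\mathrm i\omega n}$, $e_n=0$, and $\theta_0=0$. The observations $y_n=\operatorname{Re}(\bar\varphi_n\xi_n)$ satisfy $|y_n|\le1$ and $Ey_n^2=1/2$. The conditional mean of $y_{n+1}$ given the past is $|\lambda|y_n$.

Let $\sigma_n$ be the sign in (2), and put $c_n=E(\bar\varphi_n\theta_ny_n)$. Then

$$c_{n+1}=\bar\lambda\big(c_n+\mu E\sigma_ny_n\big).$$

In particular, $c_n$ is bounded. Averaging the recursion gives

$$\frac1N\sum_{n<N}c_n=\frac{\bar\lambda}{1-\bar\lambda}\cdot\frac\mu N\sum_{n<N}E\sigma_ny_n+o(1).$$

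The numbers $E\sigma_ny_n$ are real and lie in $[-1,1]$, while

$$\operatorname{Re}\frac{\bar\lambda}{1-\bar\lambda}=\frac1{2\varepsilon}-1\in\Big[0,\frac1{2\varepsilon}\Big].$$

Moreover,

$$E|y_n-\varphi_n'\theta_n|\ge Ey_n(y_n-\varphi_n'\theta_n)=\tfrac12-\operatorname{Re}c_n.$$

For $\mu=\varepsilon/2$ we obtain $\liminf_NR_N/N\ge1/4$. Since $D/(2\mu)=4\sin^2(\pi/m)$, inequality (7) implies $1/4\le4C\sin^2(\pi/m)+K\mu$. Let $\varepsilon\to0$. $\square$

## 5. Independent and Identically Distributed Signals

In Theorem 4.3 the regressors rotate in resonance with the parameter. Such resonance is impossible under the following condition, and the lag factor drops by a power of $m$.

**(A3)** The pairs $(\varphi_n,e_n)$ are i.i.d., independent of $\{\alpha_n\}$, and distributed as $(\varphi_n,-e_n)$. Moreover, $\Phi=E|\varphi_0|^2<\infty$, and $\theta_0$ is nonrandom.

**Theorem 5.1.** *Assume* (A3). *For any parameter process taking at most $m$ values, Markovian or not,*

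$$R_N\le\frac{6(m-1)}\mu\sum_{n=1}^{N-1}E|\alpha_n-\alpha_{n-1}|^2+\mu N\Phi+\frac{E|\tilde\theta_0|^2}\mu.\tag{19}$$

*For $m\ge3$ and every $r\ge1$, the lag factor of systems with $m$ states satisfying* (A1) *and* (A3) *lies between $m/(8\pi)$ and $12(m-1)$.*

To prove (19), we may condition on the parameter and regard it as nonrandom, with $m\ge2$. We split its path into $m-1$ trains of rectangular pulses, smooth each pulse, and compare the algorithm with the smoothed path.

Define

$$F(x)=E\big(|\varphi_0'x+e_0|-|e_0|\big),\qquad v(x)=E\varphi_0\operatorname{sgn}(\varphi_0'x+e_0).$$

The function $F$ is convex and even, with $F(0)=0$ and $v(x)\in\partial F(x)$. Let $F^*$ be its convex conjugate. As in the variational principle of Brezis and Ekeland [2], we use the cost

$$\mathcal J(z,w)=F(z)+F^*(w).$$

It is convex, is even in each variable, and vanishes at $(0,0)$. It satisfies $|z'w|\le\mathcal J(z,w)$, and $\mathcal J(z,w)=z'w$ when $w\in\partial F(z)$.

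**Lemma 5.2.** *For $b\in\mathbb R^r$ and $l\ge1$, there are $U_0,\dots,U_{l+1}$ with $U_0=U_{l+1}=0$ such that*

$$\sum_{k=1}^lF(b-U_k)+\sum_{k=1}^{l+1}F^*\Big(\frac{U_k-U_{k-1}}\mu\Big)\le\frac{|b|^2}\mu.$$

**Proof.** Let $z_0=b$, and let $z_k$ minimize $F(z)+|z-z_{k-1}|^2/(2\mu)$. Then $w_k=(z_{k-1}-z_k)/\mu$ belongs to $\partial F(z_k)$, so

$$|z_{k-1}|^2-|z_k|^2\ge2\mu z_k'w_k=2\mu\mathcal J(z_k,w_k).$$

Hence $\sum_{k\ge1}\mathcal J(z_k,w_k)\le|b|^2/(2\mu)$.

Set $U_k=b-z_{\min(k,\,l+1-k)}$. Each of the nonnegative terms $F(z_j)$ and $F^*(w_j)=F^*(-w_j)$, $j\ge1$, occurs at most twice in the required sum. Any remaining term is $F^*(0)=0$. $\square$

**Lemma 5.3.** *There are $U_{-1},U_0,\dots,U_{N-1}$ with $U_{-1}=0$ such that*

$$Z_n=2(\alpha_n-\alpha_0)-U_n,\qquad w_n=(U_n-U_{n-1})/\mu$$

*satisfy*

$$\sum_{n<N}\mathcal J(Z_n,w_n)\le\frac{4(m-1)}\mu\sum_{n=1}^{N-1}|\alpha_n-\alpha_{n-1}|^2.$$

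**Proof.** We use chronological loop erasure [10]. Start with the list $(\alpha_0)$. At time $n$, append $\alpha_n$ if it is not in the list; otherwise delete all entries after it. The list at time $n$ consists of distinct points $\pi_n^0=\alpha_0,\dots,\pi_n^{L_n}=\alpha_n$, so $L_n\le m-1$.

For $1\le j\le m-1$, put $\beta_n^j=\pi_n^j-\pi_n^{j-1}$ if $j\le L_n$, and $\beta_n^j=0$ otherwise. Then

$$\alpha_n-\alpha_0=\sum_{j=1}^{m-1}\beta_n^j.$$

Call a maximal time interval on which $L_n\ge j$ a pulse of level $j$. On a pulse beginning at time $n$, the sequence $\beta^j$ is constant and equals $\alpha_n-\alpha_{n-1}$. Each time $n\ge1$ begins at most one pulse, counting all levels together. Two pulses of the same level are separated by at least one time at which $\beta^j=0$.

Apply Lemma 5.2 on each pulse of level $j$, with $b=2(m-1)\beta^j$, and extend by zero between pulses. This gives sequences $U^j$ with

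$$\sum_{j=1}^{m-1}\sum_{n<N}\mathcal J\Big(2(m-1)\beta_n^j-U_n^j,\frac{U_n^j-U_{n-1}^j}\mu\Big)\le\frac{4(m-1)^2}\mu\sum_{n=1}^{N-1}|\alpha_n-\alpha_{n-1}|^2.$$

Take $U=(m-1)^{-1}\sum_jU^j$ and use the convexity of $\mathcal J$. $\square$

**Completion of the Proof of Theorem 5.1.** Put $\eta_n=\alpha_0+U_{n-1}/2$. Then $\eta_0=\alpha_0$, $\eta_{n+1}-\eta_n=\mu w_n/2$, and $\theta_n-\eta_{n+1}=Z_n/2-\tilde\theta_n$. Therefore

$$|\theta_{n+1}-\eta_{n+1}|^2-|\theta_n-\eta_n|^2=-2\mu\Big(\tilde\theta_n-\frac{Z_n}2\Big)'\Big(g_n-\frac{w_n}2\Big)+\mu^2\Big(|g_n|^2-\frac{|w_n|^2}4\Big).\tag{20}$$

By Fenchel's inequality,

$$Z'v(x)+x'w\le F(Z)+F^*(v(x))+F(x)+F^*(w)=x'v(x)+\mathcal J(Z,w).$$

Also $Z'w\ge-\mathcal J(Z,w)$. Hence

$$\Big(x-\frac Z2\Big)'\Big(v(x)-\frac w2\Big)\ge\frac12x'v(x)-\frac34\mathcal J(Z,w).$$

Since $E[g_n\mid\theta_n]=v(\tilde\theta_n)$, taking expectations in (20) and summing gives

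$$\frac12\sum_{n<N}d_n\le\frac34\sum_{n<N}\mathcal J(Z_n,w_n)+\frac{\mu N\Phi}2+\frac{|\tilde\theta_0|^2}{2\mu}.$$

Lemma 5.3 and (3) yield (19), and with it the upper bound $12(m-1)$.

For the lower bound it suffices to take $r=1$. Let $\varphi_n=1$, $e_n=0$, $\theta_0=0$, and $\alpha_n=\operatorname{Re}(e^{\mathrm i\tau}\xi_n)$, with $\tau$ chosen so that the $m$ values are distinct. Then $E\alpha_n^2=1/2$ and $D=2\varepsilon\sin^2(\pi/m)$.

With $\lambda$ and $\sigma_n$ as in Theorem 4.3, the numbers $c_n=E\theta_n\xi_n$ satisfy $c_{n+1}=\lambda(c_n+\mu E\sigma_n\xi_n)$. They are bounded, and averaging gives

$$\limsup_{N\to\infty}\Big|\frac1N\sum_{n<N}c_n\Big|\le\frac\mu{|1-\lambda|}=\frac\mu{2\varepsilon\sin(\pi/m)}.$$

Moreover, $E|\tilde\theta_n|\ge E\alpha_n\tilde\theta_n=\frac12-\operatorname{Re}(e^{\mathrm i\tau}c_n)$. For $\mu=\frac\varepsilon2\sin(\pi/m)$, it follows that

$$\liminf_{N\to\infty}\frac1N\sum_{n<N}E|\tilde\theta_n|\ge\frac14.\tag{21}$$

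Here $R_N=\sum_{n<N}E|\tilde\theta_n|$ and $D/(2\mu)=2\sin(\pi/m)$. Letting $N\to\infty$ and then $\varepsilon\to0$ in (7) gives $C\ge1/(8\sin(\pi/m))\ge m/(8\pi)$. $\square$

**Remark 5.4.** The proof of (21) is unchanged if any noise independent of the chain is added. Thus, for a fixed generator and $\varepsilon$ proportional to $\mu$, the mean square error need not tend to zero. The term $\Gamma/\mu$ in Theorem 3.5, which is of order $\varepsilon/\mu$, therefore cannot be replaced by the terms $\varepsilon+\varepsilon^2/\mu$ stated in [7, Theorem 3.1]. No result of [7] is used in this paper.

## 6. Numerical Examples

The values below are evaluations of the bounds, not simulations.

First consider the example of [7], with states $(-1,0,1)$, $\Phi=1$, and

$$Q=\begin{pmatrix}-0.6&0.4&0.2\\0.2&-0.5&0.3\\0.4&0.1&-0.5\end{pmatrix}.$$

We start the chain from its stationary distribution, which is uniform. The chain is not reversible. Solving (5) gives $h=(-13/21,\,0,\,10/7)$, so

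$$D=\frac{17}{15}\,\varepsilon,\qquad\Gamma=\frac{374}{315}\,\varepsilon=\frac{22}{21}\,D.$$

Irreversibility increases the lag bound by less than five percent here, whereas the largest possible increase for three states is one third. For $\mu=0.05$ and $\varepsilon=\mu^2$, inequality (9) bounds the long-run excess absolute error by $0.111$. This holds for every regressor process of unit power and every noise allowed by (A2).

Next let $\alpha_n$ be the simple random walk on $\{0,\delta,2\delta,\dots,1\}$, with attempted exits suppressed. It is reversible, $D\le\delta^2$, and its spectral gap is of order $\delta^2$. A path-length bound has the form $O(\mu+\delta/\mu)$ and gives at best $O(\delta^{1/2})$. A bound of the form $O(\mu+D/\mu^2)$ gives at best $O(\delta^{2/3})$. With $\mu=\delta$, Theorem 3.1 gives a long-run excess error $O(\delta)$. Under (15), Theorem 3.5 gives the same order for the mean square error. The constants do not depend on $\delta$, although the number of states and the mixing time both diverge as $\delta\to0$.
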